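\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amsfonts,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\begin{frontmatter}
\title{Coverage of Eligibility Sets via Thinning and Duality: On a Calibration Theorem of Bai, Huang and Lam}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bai, Huang and Lam declare a model parameter eligible when its simulated outputs can be reweighted to pass several Kolmogorov--Smirnov tests against the data. They prove that the true parameter is eligible with asymptotic probability at least $1-\alpha$. We give a two-paragraph proof under the same hypotheses. It replaces importance weights by equal weights on a subsample, and its only limit theorem is Kolmogorov's, which defines the critical value. We then show that even this theorem is unnecessary when the simulation is run independently of the data. Linear programming duality and a union bound give a finite-sample estimate, by which the coverage probability tends to one for every positive critical value.
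\end{abstract}

\end{frontmatter}

We revisit the main statistical guarantee of Bai, Huang and Lam \cite[Theorem 2]{BHL}, which supports their solution of the NASA Langley Uncertainty Quantification Challenge. The guarantee says that a certain ``eligibility set,'' computed by reweighting simulation runs, is an asymptotic confidence region for an unknown parameter. Its proof, adapted from \cite{GLQZ}, rests on the weak convergence of an importance-weighted empirical process. Our purpose is to prove it with less.

The setting is as follows. A simulator returns a trajectory $y(a,e)$ from a random input $a$ and a parameter $e\in E_0$. The data are $n$ i.i.d.\ trajectories generated with $e=e_{true}$ and $a\sim P_{true}$, both unknown ($n$ is called $n_1$ in \cite{BHL}). The analyst draws $a^{(1)},\ldots,a^{(k)}$ i.i.d.\ from a baseline distribution $P_0$. A fixed measurable map $\mathbf S$ reduces each trajectory to a vector of $m$ real summaries. We write $I(\cdot)$ for an indicator and $\log$ for the natural logarithm.

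\section{Overview of the Arguments}

To show that $e_{true}$ is eligible, it is enough to find one feasible weight vector. The proof in \cite{BHL} takes the self-normalized likelihood ratios, and this choice leaves three errors to control. The normalization error needs a central limit theorem and the delta method. The weighted simulation error needs a functional central limit theorem for indicators multiplied by the likelihood ratio, for which \cite{BHL} refers to \cite{GLQZ}. The sampling error of the data needs Kolmogorov's theorem.

The first two tools are needed only because of the choice of weights. When the likelihood ratio is bounded, the baseline sample contains a large i.i.d.\ sample from the true distribution. With equal weights on that subsample there is nothing to normalize, and the simulation error is an ordinary Kolmogorov--Smirnov (KS) statistic. This gives the short proof, in Section \ref{sec:thin}, of the theorem stated in Section \ref{sec:set}.

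Section \ref{sec:dual} is logically separate. It uses the freedom to choose the weights after seeing the data. The resulting argument takes about a page, uses no limit theorem, and has a stronger conclusion.

\section{Expressing Eligibility as a Distance}\label{sec:set}

For distributions $\mu,\nu$ on $\R^m$, let
$$
d(\mu,\nu)=\max_{v=1,\ldots,m}\ \sup_{x\in\R}\big|\mu\{z:z_v\le x\}-\nu\{z:z_v\le x\}\big|.
$$
This discrepancy satisfies the triangle inequality. Let
$$
G(t)=\PP\Big(\sup_{x\in[0,1]}|BB(x)|>t\Big)=2\sum_{l\ge1}(-1)^{l-1}\exp(-2l^2t^2),\qquad t>0,
$$
where $BB$ is a standard Brownian bridge. The function $G$ is continuous and decreases from $1$ to $0$. For $\alpha\in(0,1)$, the critical value $q=q_{1-\alpha/m}>0$ is defined by $G(q)=\alpha/m$.

Let $X_1,\ldots,X_n\in\R^m$ be the summaries of the data and $\hat P$ their empirical distribution. Below, $W$ always ranges over the simplex $W_j\ge0$, $\sum_{j=1}^kW_j=1$. The eligibility set defined by Eqs.~(7) and (8) of \cite{BHL} is
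$$
E=\Big\{e\in E_0:\ d\Big(\sum_{j=1}^kW_j\delta_{\mathbf S(y(a^{(j)},e))},\hat P\Big)\le\frac q{\sqrt n}\text{ for some }W\Big\}.
$$

\begin{thm}[Bai, Huang and Lam]\label{main}
If $P_{true}\ll P_0$ and $\|dP_{true}/dP_0\|_\infty\le C$ for a constant $C$, then
$$
\liminf_{n\to\infty,\ k/n\to\infty}\PP(e_{true}\in E)\ge1-\alpha.
$$
\end{thm}

Only the runs at $e_{true}$ matter here. Put
$$
Y_j=\mathbf S(y(a^{(j)},e_{true})),\qquad Q_W=\sum_{j=1}^kW_j\delta_{Y_j},\qquad \Delta=\min_Wd(Q_W,\hat P).
$$
The minimum is attained by compactness, so $e_{true}\in E$ exactly when $\sqrt n\,\Delta\le q$. Let $P$ be the law of $X_i$ and $Q$ the law of $Y_j$. They are the images of $P_{true}$ and $P_0$ under the same map, so
\begin{equation}
P(B)\le C\,Q(B)\qquad\text{for every Borel set }B\subset\R^m.\label{dom}
\end{equation}
We use the hypothesis only through Eq.~\eqref{dom}, which also holds if the likelihood ratio bound is imposed on trajectories rather than inputs.

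\section{Constructing Feasible Weights by Thinning}\label{sec:thin}

Kolmogorov's theorem \cite{Kol} states that the empirical distribution function $F_r$ of $r$ i.i.d.\ draws from a continuous $F$ satisfies $\PP(\sqrt r\sup_x|F_r(x)-F(x)|>t)\to G(t)$ for each $t>0$. For discontinuous $F$ the statistic is stochastically no larger, since writing the draws as $F^{-1}(U_i)$ with $U_i$ uniform only restricts the supremum to the range of $F$. By a union bound over the coordinates, the empirical distribution $P_r$ of $r$ i.i.d.\ draws from $P$ therefore satisfies
\begin{equation}
\limsup_{r\to\infty}\PP\big(\sqrt r\,d(P_r,P)>t\big)\le mG(t),\qquad t>0.\label{kol}
\end{equation}

\begin{proof}[Proof of Theorem \ref{main}]
By Eq.~\eqref{dom}, $P$ has a density $L\le C$ with respect to $Q$. Extend $Y_1,\ldots,Y_k$ to an infinite i.i.d.\ sequence and, using independent coins, keep each $Y_j$ with probability $L(Y_j)/C$. The trials are independent, and
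$$
\PP(Y_j\text{ is kept and lies in }B)=\int_B\frac LC\,dQ=\frac{P(B)}C.
$$
Hence the kept points are i.i.d.\ with law $P$, and the waiting times between them are geometric with mean $C$. Take $r=\lceil\sqrt{nk}\,\rceil$, so that $r/n\to\infty$ and $r/k\to0$. Let $P_r$ be the empirical distribution of the first $r$ kept points, and let $\tau$ be the index of the last of them.

If $\tau\le k$, then $P_r$ is one of the distributions $Q_W$, so $\Delta\le d(P_r,P)+d(\hat P,P)$. Thus, for $0<\varepsilon<q$,
$$
\PP(e_{true}\notin E)\le\PP(\tau>k)+\PP\big(\sqrt n\,d(P_r,P)>\varepsilon\big)+\PP\big(\sqrt n\,d(\hat P,P)>q-\varepsilon\big).
$$
The first term is at most $Cr/k\to0$ by Markov's inequality. The second tends to zero, because $d(P_r,P)=O_p(1/\sqrt r)$ by Eq.~\eqref{kol} and $r/n\to\infty$. The third has limit superior at most $mG(q-\varepsilon)$, again by Eq.~\eqref{kol}. Letting $\varepsilon\downarrow0$ gives $\limsup\PP(e_{true}\notin E)\le mG(q)=\alpha$.
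\end{proof}

The coins and the extra draws exist only in the proof, so the analyst need not know $L$ or $C$. The summaries may have atoms, and nothing was assumed about the dependence between the data and the simulation.

\section{Removing the Last Limit Theorem}\label{sec:dual}

The weights above, like those in \cite{BHL}, approximate $P$. Eligibility asks only that they approximate $\hat P$, and the detour through $P$ is what brings in Kolmogorov's theorem. When the simulation uses fresh random numbers, as it does in the procedure of \cite{BHL}, we can bound $\Delta$ directly.

\begin{thm}\label{finite}
Assume Eq.~\eqref{dom}, and let the simulation be independent of the data. If $n\ge8$ and $k\ge8Cn$, then
$$
\PP\Big(\Delta>\frac{7m(\log n)^2}n\Big)\le\frac{6m}n.
$$
In particular, for any fixed $q>0$, $\PP(e_{true}\in E)\to1$ as $n\to\infty$ with $k\ge8Cn$.
\end{thm}

The appendix contains the proof. Its idea is that a large $\Delta$ yields, by duality, a sum of a few threshold functions that scores many data points above every simulated point. Under Eq.~\eqref{dom} such a ranking is so unlikely that a union bound excludes it for all these sums at once.

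\section{Related Literature}

Theorem \ref{main} is due to Bai, Huang and Lam \cite{BHL}. Its predecessor is Theorem 2 of Goeva, Lam, Qian and Zhang \cite{GLQZ}, which concerns a scalar output driven by a sequence of inputs and relies on bracketing and empirical process theory for $U$-statistics. Bai et al.\ \cite[Theorem 1]{BBC} treat the unweighted scalar case, where the simulated sample already has the true law. Section \ref{sec:thin} can be read as a reduction of the weighted problem to that situation.

The thinning is von Neumann's rejection method \cite{vN}. Using it inside a proof, to locate draws from a dominated law among baseline draws, is also an existing idea; see the coupling lemmas of smoothed online learning \cite{HRS,BDGR}. Our contribution in Section \ref{sec:thin} is to use it as the source of feasible weights.

The tools in the appendix come from learning theory. Replacing a convex combination by a short sum before a union bound is familiar from margin bounds \cite{SFBL}, and is combined with the minimax theorem in \cite{MY}. Conditioning on the few observations that define a function is the compression argument of Littlestone and Warmuth \cite{LW}. The symmetry count is a form of the double sampling used for $\varepsilon$-nets \cite{HW}.

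It is also known that optimized convex weights can beat the Monte Carlo rate. Hayakawa, Lyons and Oberhauser \cite{HLO}, Hayakawa \cite{Hay}, and Bullins et al.\ \cite[Section 5.1]{BGMM} study how well the convex hull of a sample approximates its population mean, the last of these through duality and fat-shattering dimensions. Smirnov and Vershynin \cite{SV} reduce the scalar two-sample KS distance by moving a few points. Theorem \ref{finite} is in the same spirit, with the target being the $m$ empirical marginals of a second sample. We use none of these results, and we are not aware of an earlier proof that the coverage in Theorem \ref{main} tends to one.

\section{Discussion}

Of the three limit theorems in the original proof of Theorem \ref{main}, thinning retains only the one that defines $q$. Duality removes that one too, and shows that with independent simulation the asymptotic coverage of $e_{true}$ depends on neither the Brownian bridge quantile nor the Bonferroni correction.

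This does not by itself justify a smaller threshold in practice. The constants in Theorem \ref{finite} are not optimized and are useful only for large $n$. Moreover, \cite{BHL} also uses the feasible weights to bound failure probabilities. For that purpose some feasible $Q_W$ should approximate $P$ itself, and this is what the KS critical value and the weights of Section \ref{sec:thin} provide.

\appendix
\section{Proof of Theorem \ref{finite}}

The only result we quote is the finite minimax theorem, a form of linear programming duality: for a real matrix $M$, $\min_W\max_\lambda W^\top M\lambda=\max_\lambda\min_WW^\top M\lambda$, where $W$ and $\lambda$ range over probability vectors.

We may assume $n\ge6m$, as otherwise the bound is trivial. Let $\mathcal H$ be the list of $2mn+1$ functions of $z\in\R^m$ consisting of $0$ and
$$
I(z_v\le X_{iv}),\qquad I(z_v\ge X_{iv}),\qquad i=1,\ldots,n,\quad v=1,\ldots,m.
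$$
An \emph{$s$-sum} is a sum of $s$ entries of $\mathcal H$, with repetitions allowed. For a function $g$, let $N(g)$ be the number of indices $i$ with $g(X_i)>\max_jg(Y_j)$.

\medskip\noindent\emph{Counting.}
Fix a nonrandom measurable $g$ and $r$ data indices. If these $r$ points had law $Q$, they would all score strictly above all the $Y_j$ with probability at most $1/\binom{k+r}r$. This follows by symmetry, since at most one $r$-subset of $k+r$ points can score strictly above the rest. By Eq.~\eqref{dom}, giving them law $P$ multiplies the probability by at most $C^r$. Hence
\begin{equation}
\PP(N(g)\ge r)\le\binom nr\frac{C^r}{\binom{k+r}r}\le\Big(\frac{Cn}k\Big)^r\le8^{-r}.\label{rank}
\end{equation}

Now fix $s$ positions in the list $\mathcal H$. Their sum $g$ becomes nonrandom once we condition on the at most $s$ data points that define it. Apply Eq.~\eqref{rank} to the remaining data points with $r=s\lceil\log n\rceil$. Since $s+r\le2s\log n$ for $n\ge8$, and $\log8>2$, we get $\PP(N(g)>2s\log n)\le n^{-2s}$. There are at most $(3mn)^s$ choices of positions, and $\sum_{s\ge1}(3m/n)^s\le6m/n$. So, with probability at least $1-6m/n$,
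\begin{equation}
N(g)\le2s\log n\qquad\text{for every }s\ge1\text{ and every $s$-sum }g.\label{good}
\end{equation}
The rest of the proof is deterministic and assumes Eq.~\eqref{good}.

\medskip\noindent\emph{Duality.}
Each absolute difference in $d(Q_W,\hat P)$ equals $\hat P(B)-Q_W(B)$ for $B=\{z_v\le x\}$ or $B=\{z_v>x\}$. If $B$ contains no data point, this quantity is at most $0$. Otherwise, shrink $B$ to the smallest closed half-space of the same direction that contains the same data points. This preserves $\hat P(B)$ and does not increase $Q_W(B)$. Therefore
$$
\Delta\le\min_W\max_{h\in\mathcal H}\Big(\frac1n\sum_{i=1}^nh(X_i)-\sum_{j=1}^kW_jh(Y_j)\Big).
$$
By the minimax theorem, some convex combination $f$ of the entries of $\mathcal H$ satisfies
\begin{equation}
n\Delta\le\sum_{i=1}^nu_i,\qquad\text{where }u_i=f(X_i)-\max_jf(Y_j)\le1.\label{dual}
\end{equation}

\medskip\noindent\emph{Rounding.}
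Group the terms of $f$ by coordinate and direction, so that $f=f_1+\cdots+f_{2m}$. Each $f_p$ is a nonnegative combination of indicators of nested sets, with total weight $w_p$, and $\sum_pw_p\le1$. Given $t\in(0,1]$, put $s=\lceil2m/t\rceil\le3m/t$ and
$$
g=\sum_{p=1}^{2m}\lfloor sf_p\rfloor=\sum_{p=1}^{2m}\ \sum_{l=1}^{\lfloor sw_p\rfloor}I(sf_p\ge l).
$$
By nestedness, each indicator on the right belongs to $\mathcal H$. There are at most $s$ of them, so $g$ is an $s$-sum after padding with zeros. Also $sf-2m<g\le sf$. Thus $u_i>t$ implies $g(X_i)-\max_jg(Y_j)>st-2m\ge0$, and Eq.~\eqref{good} gives
$$
\#\{i:u_i>t\}\le N(g)\le\frac{6m\log n}t.
$$
This count is also at most $n$. By Eq.~\eqref{dual},
$$
n\Delta\le\int_0^1\#\{i:u_i>t\}\,dt\le1+\int_{1/n}^1\frac{6m\log n}t\,dt\le7m(\log n)^2.
$$
This proves the bound. The last assertion of the theorem follows because $7m(\log n)^2/n\le q/\sqrt n$ for all large $n$. \qed

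\end{document}
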